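# Monotone Over-Relaxation in $O(h^{-1}\log h^{-1})$ Sweeps for Mildly Nonlinear Dirichlet Problems in the Plane

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ortega and Rheinboldt proved that Newton-Gauss-Seidel iterates converge monotonically when the relaxation factor is at most one. We show how much can be gained by removing this restriction. We treat five-point Dirichlet problems in the plane with a $C^2$ positive diffusion coefficient and a convex nondecreasing nonlinearity whose derivative is bounded at the starting vector. We construct red-black relaxation factors, depending on the point and on the sweep, which tend to 2 in the interior and still give monotone upper and lower bounds. If the grid has no holes, then $O(h^{-1}\log(1/(h\eta)))$ sweeps reduce the error by the factor $\eta$. Apart from the logarithm, no red-black process can do better.

We also give lower bounds for processes that converge monotonically from every supersolution, at whichever sweep they are started. On a square, such a process needs order $h^{-2}$ sweeps if it uses one factor per sweep. On a cube it needs order $h^{-2}$ sweeps for all factors and orderings.

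## 1. Introduction

Ortega and Rheinboldt [11], extending work of Greenspan and Parter [6], showed that Newton-Gauss-Seidel processes enclose the solution of a mildly nonlinear difference equation between two monotone sequences. Their theory requires a relaxation factor $0<\omega\le1$, so the number of sweeps grows like $h^{-2}$ with the mesh width $h$. The asymptotically best factor is close to 2 and reduces this order to $h^{-1}$ (Young [17], Ortega and Rockoff [12]). At the end of [11, Section 6] the restriction is singled out as a serious one. It is suggested there that monotonicity might survive over-relaxation during the early part of the iteration.

In this paper we show that, for planar Dirichlet problems, monotonicity can be kept throughout the iteration with a convergence rate of the same order as Young's. In half-sweep $t$ of a cycle, the point $x$ is relaxed with the factor

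$$\omega=\frac{2\tau}{1+\tau},\qquad \tau=\rho(x)-\frac t{10},$$

until $\tau$ falls to 1, and with $\omega=1$ afterwards. Here $\rho$ is a small multiple of a smoothed distance to the boundary, measured in mesh widths. The iteration is monotone from any supersolution satisfying our derivative bound, at whichever sweep it is started. We prove that no process with this property improves on the order $h^{-2}$ if its factors are independent of position, or if the dimension is three.

The later order-theoretic results of Rheinboldt [13] and Moré [9] also concern $\omega\le1$. Energy arguments such as Schechter's [14] admit larger factors but do not give componentwise bounds. Position-dependent factors were used by Ehrlich [4], with the aim of speed rather than monotonicity. We know of no earlier monotone point relaxation for the Dirichlet problem that improves on the order $h^{-2}$.

The proof draws on several known ideas. Garabedian [5] interpreted over-relaxation as a damped wave equation. For time-dependent damping see Berthier and Li [2], and for maximum principles in the continuous case see Mawhin, R. Ortega and Robles-Pérez [8]. The undamped wave kernel of the infinite square lattice is nonnegative. This fact comes from the theory of domino tilings; see Cohn, Elkies and Propp [3, Proposition 2], who rely on a formula of Gessel, Ionescu and Propp.

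The main difficulty is that a Dirichlet boundary destroys this positivity. We restore it by constructing a subinverse in space and time, using a discrete form of Hadamard's transport equation [7]. One cycle then moves each residual over a fixed fraction of its distance to the boundary, much as in Muller's walk on spheres [10]. Its effect is measured with a strong barrier in the sense of Ancona [1].

Our constants are large and have not been optimized, so the results concern orders of magnitude. We do not settle whether factors that depend on position alone can achieve the same order in the plane.

Section 2 reduces monotonicity to the nonnegativity of the inverse of a triangular matrix, and Section 3 gives the properties of the wave kernel. The main results are in Sections 4 and 5. They are applied to boundary value problems in Section 6, and the lower bounds follow in Section 7.

## 2. Relaxation Schedules and Triangular Subinverses

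Let $\Omega\subset\mathbb Z^2$ consist of $N<\infty$ points. The letter $e$ ranges over the four unit lattice vectors. We write $|\cdot|$ for the Euclidean norm and $|\xi|_1=|\xi_1|+|\xi_2|$. Inequalities between vectors or matrices are componentwise. The five-point matrix $A_0$ on $\Omega$ has diagonal entries 4, entries $-1$ for adjacent points, and zeros elsewhere.

We consider

$$Fy\equiv Ay+Gy=0,\qquad (Gy)(x)=g_x(y(x)),\quad x\in\Omega, \tag{2.1}$$

under the following assumptions, in which $0<\delta\le1$.

(a) $A$ is symmetric and positive definite, has the same nonzero pattern as $A_0$, and satisfies $A_{xx}\ge4-\delta$ and $1\le-A_{xx'}\le1+\delta$ for adjacent $x,x'$.

(b) Each $g_x:\mathbb R\to\mathbb R$ is continuously differentiable, nondecreasing and convex.

(c) The starting vector satisfies $Fy_0\ge0$ and $A_{xx}+g_x'(y_0(x))\le4+\delta$ for all $x$.

In the applications $\delta=O(h^2)$. Since $F$ is the gradient of a strongly convex function, (2.1) has a unique solution $y^*$. For every diagonal $D\ge0$, the matrix $A+D$ is an M-matrix. Hence $Fy\ge0$ implies $y\ge y^*$, and $Fy\le0$ implies $y\le y^*$.

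**Definition 2.1:** To *relax* the point $x$ with factor $\omega>0$ in an affine system $\ell(y)=0$ is to subtract $\omega\,\ell_x(y)/(\partial\ell_x/\partial y(x))$ from $y(x)$. A *sweep* relaxes each point once, in a given order and with given factors. A *schedule* is a sequence of sweeps. The associated *Newton-SOR process* obtains $y_{k+1}$ from $y_k$ by applying the next $m_k\ge1$ sweeps to

$$\ell_k(y)=Fy_k+F'(y_k)(y-y_k).$$

For a fixed order and a fixed factor, this is the point version of the process in [11, Section 5]. Until Section 7 we use the red-black order. Half-sweep $t=1,2,\dots$ relaxes the points with $x_1+x_2\equiv t \pmod 2$, using factors $\omega(t,x)\ge1$. Sweep $j$ consists of half-sweeps $2j-1$ and $2j$.

Fix an even integer $T\ge 2$, and call the elements of

$$\Lambda=\{(t,x):1\le t\le T,\ x\in\Omega,\ x_1+x_2\equiv t \pmod 2\}$$

*events*. Functions on $\Lambda$ are extended by zero. Put

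$$a=\frac{4+\delta}{\omega},\qquad b=(\omega-1)a,$$

and define a matrix $L$ on $\Lambda$ by

$$(Lu)(t,x)=(au)(t,x)-\sum_e u(t-1,x+e)+(bu)(t-2,x). \tag{2.2}$$

When the events are listed in order of time, $L$ is lower triangular. Its off-diagonal entries $b$ are positive wherever $\omega>1$, so $L$ is in general not an M-matrix. We shall use a one-sided form of the subinverses of [11].

**Lemma 2.1:** Let $L$, $L'$ and $\Phi$ be lower triangular matrices with positive diagonals.

(i) If $\Phi\ge0$ and the off-diagonal entries of $L\Phi$ are nonpositive, then $L^{-1}\ge0$.

(ii) If $L^{-1}\ge0$ and $L'\le L$, then $L'^{-1}\ge L^{-1}$.

**Proof:** In (i), forward substitution gives $(L\Phi)^{-1}\ge0$, and $L^{-1}=\Phi(L\Phi)^{-1}$. In (ii) we have $L'L^{-1}\le I$, so $L'^{-1}\ge0$ by (i). Therefore $L'^{-1}-L^{-1}=L'^{-1}(L-L')L^{-1}\ge0$. ∎

**Lemma 2.2:** Assume (a)–(c), and suppose that the matrix (2.2) satisfies $L^{-1}\ge0$. Start the Newton-SOR process from $y_0$ at any of the first $T/2$ sweeps. Let $u(t,x)$ be the amount subtracted at the event $(t,x)$, with $u=0$ before the start. Let $r(t,x)=(Fy_0)(x)$ for events of the starting sweep, and $r=0$ otherwise. Then

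$$u\ge L^{-1}r\ge0. \tag{2.3}$$

**Proof:** Call $\ell_k(y)$, for the current $k$ and $y$, the *linear residual*. Let $J(t,x)>0$ be the diagonal entry of the Jacobian in use at $(t,x)$, with $J=4+\delta$ before the start. The linear residual at $x$ equals $Ju/\omega$ just before $x$ is relaxed, and $-(\omega-1)Ju/\omega$ just after.

Between two relaxations of $x$ it changes in two ways. The relaxation of a neighbor $x'$ adds $|A_{xx'}|u(t-1,x')$. A new linearization adds the $x$-component of $Fy_{k+1}-\ell_k(y_{k+1})$, which is nonnegative by convexity. Hence

$$L'u\ge r, \tag{2.4}$$

where $L'$ arises from $L$ on replacing $4+\delta$ by $J$ and the entries $-1$ by $A_{xx'}$.

Suppose that $u\ge0$ before time $t$. Then every linearization point used up to time $t$ lies below $y_0$. By (b) and (c), $J\le4+\delta$, and so $L'\le L$, on the events up to time $t$. Lemma 2.1(ii), applied to these leading submatrices, gives (2.3) up to time $t$. The result follows by induction. ∎

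## 3. A Nonnegative Wave Kernel

Let $U_n$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. For integers $s\ge0$ define $W_s:\mathbb Z^2\to\mathbb R$ by

$$\sum_\xi W_s(\xi)\exp(i\zeta\cdot\xi)=U_{s-1}(c),\qquad c=\tfrac12(\cos\zeta_1+\cos\zeta_2). \tag{3.1}$$

Thus $W_0=0$ and $W_1$ is the unit mass at the origin. Moreover, $W_s(\xi)=0$ unless $|\xi|_1\le s-1$ and $|\xi|_1\equiv s-1\pmod 2$.

The first lemma is the known positivity mentioned in the introduction. We include a short proof by characters.

**Lemma 3.1:** $W_s\ge0$ for all $s$.

**Proof:** Let $s\ge1$. The irreducible unitary representation $\pi$ of $SU(2)$ of dimension $s$ has the character $\operatorname{tr}\pi(M)=U_{s-1}(\frac12\operatorname{tr}M)$. Let $D_\alpha=\operatorname{diag}(\exp(i\alpha),\exp(-i\alpha))$, and let $R_\beta$ be the real rotation through $\beta$. For $\zeta=(\alpha+\beta,\alpha-\beta)$ we have

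$$c=\cos\alpha\cos\beta=\tfrac12\operatorname{tr}(D_\alpha R_\beta).$$

There are orthogonal projections $P_j$ and $Q_k$ such that $\pi(D_\alpha)=\sum_j\exp(ij\alpha)P_j$ and $\pi(R_\beta)=\sum_k\exp(ik\beta)Q_k$. Comparing coefficients in (3.1) gives $W_s(\xi)=\operatorname{tr}(P_{\xi_1+\xi_2}Q_{\xi_1-\xi_2})\ge0$. ∎

**Lemma 3.2:** For $s\ge1$ and $\xi\in\mathbb Z^2$,

$$\sum_eW_s(\xi+e)=2\,[W_{s+1}(\xi)+W_{s-1}(\xi)], \tag{3.2}$$

$$\sum_e e\,W_s(\xi+e)=-\frac{2\xi}{s}\,[W_{s+1}(\xi)-W_{s-1}(\xi)]. \tag{3.3}$$

**Proof:** Equation (3.2) is the recurrence $U_s+U_{s-2}=2cU_{s-1}$. The identity $(U_s-U_{s-2})'=2sU_{s-1}$ gives

$$-i\,\frac{\partial}{\partial\zeta_j}\,[U_s(c)-U_{s-2}(c)]=is\,\sin\zeta_j\;U_{s-1}(c).$$

With $e_j$ the $j$th coordinate vector, the coefficients of this equation are

$$\xi_j\,[W_{s+1}(\xi)-W_{s-1}(\xi)]=\tfrac s2\,[W_s(\xi-e_j)-W_s(\xi+e_j)],$$

which is (3.3). ∎

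Identity (3.3) will make the first-order effect of a variable relaxation factor cancel exactly. This matters because $W_s$ oscillates and has zeros inside its cone of support.

## 4. Monotonicity Theorems

**Definition 4.1:** A *profile* is a continuous function $\rho:\mathbb R^2\to[0,\infty)$ that vanishes on $\mathbb Z^2\setminus\Omega$, is $C^2$ where it is positive, and satisfies

$$|\nabla\rho|\le\frac1{100},\quad \rho\,\|D^2\rho\|\le\frac1{100}\quad\text{where }\rho>0,\qquad \delta\rho^2\le\frac1{100}\quad\text{on }\Omega. \tag{4.1}$$

Here $\|\cdot\|$ is the spectral norm. Let $T$ be the least positive even integer with $T\ge10\max_\Omega\rho$. For $1\le t\le T$ put

$$\tau(t,x)=\rho(x)-\frac t{10},\qquad \omega(t,x)=\begin{cases}2\tau/(1+\tau),&\tau>1,\\ 1,&\tau\le1.\end{cases} \tag{4.2}$$

These $T$ half-sweeps form a *cycle*. The *schedule of $\rho$* repeats this cycle indefinitely.

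A profile has Lipschitz constant at most $1/100$ on the whole plane. Note also that $\omega=1$ throughout the last sweep of a cycle.

**Theorem 4.1:** For every finite $\Omega\subset\mathbb Z^2$ and every profile, the matrix $L$ given by (2.2) and (4.2) satisfies $L^{-1}\ge0$.

**Proof:** We construct the column $\varphi$ of the matrix $\Phi$ in Lemma 2.1(i) that belongs to an event $(t_0,z)$. If $\tau(t_0,z)\le1$, then $b(t_0,z)=0$ and the unit vector will do. Assume therefore that $\tau(t_0,z)>1$.

*Definition of the column.* Use the coordinates $s=t-t_0+1$ and $\xi=x-z$, and regard

$$\tau(s,\xi)=\rho(z+\xi)-\frac{t_0-1+s}{10}$$

as a function of real variables. Let $C=\{(s,\xi):|\xi|\le s,\ \tau(s,\xi)>0\}$. For $(s,\xi)\in C$ and $0\le\lambda\le1$, write $\tau_\lambda=\tau(\lambda s,\lambda\xi)$ and $\tau=\tau(s,\xi)$. By (4.1),

$$\rho(z+\lambda\xi)\ \ge\ \tau_\lambda\ \ge\ \tau+\tfrac9{100}(1-\lambda)s. \tag{4.3}$$

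Hence the function

$$\theta(s,\xi)=\int_0^1\frac{s\,d\lambda}{\tau_\lambda}$$

is defined and $C^2$ near each point of $C$. At lattice points with $s\ge1$, $W_s(\xi)\ne0$ and $\tau(s,\xi)>4/5$, put

$$\varphi(s,\xi)=\exp(-\theta(s,\xi))\,W_s(\xi),$$

and put $\varphi=0$ elsewhere. The inequality $\tau>4/5$ forces $z+\xi\in\Omega$ and $t<T$, so $\varphi$ is supported on events. It is nonnegative by Lemma 3.1. It is positive at $(s,\xi)=(1,0)$ and vanishes at all other events with $s\le1$.

It remains to show, for each event $(s+1,\xi)$ with $s\ge1$, that

$$(a\varphi)(s+1,\xi)+(b\varphi)(s-1,\xi)\le\sum_e\varphi(s,\xi+e). \tag{4.4}$$

The left side vanishes if $|\xi|_1>s$. It also vanishes if $\tau(s,\xi)\le9/10$, because then $\tau(s+1,\xi)\le4/5$ and $\tau(s-1,\xi)\le1$. We may therefore assume that

$$|\xi|_1\le s,\qquad \gamma:=1/\tau(s,\xi)<10/9 .$$

*Estimates in space.* At every point of $C$, (4.3) gives

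$$\int_0^1s\,\tau_\lambda^{-2}\,d\lambda\le\frac{100}{9\tau},\qquad\int_0^1s\,\tau_\lambda^{-3}\,d\lambda\le\frac{50}{9\tau^2}.$$

With the derivatives of $\rho$ evaluated at $z+\lambda\xi$, the $\xi$-derivatives of $\theta$ are

$$\nabla\theta=-\int_0^1\frac{s\lambda\,\nabla\rho}{\tau_\lambda^{2}}\,d\lambda,\qquad D^2\theta=\int_0^1s\lambda^2\Big(\frac{2\nabla\rho\,\nabla\rho^{\mathsf T}}{\tau_\lambda^{3}}-\frac{D^2\rho}{\tau_\lambda^{2}}\Big)d\lambda .$$

By (4.1) and (4.3), $\|D^2\rho\|\le1/(100\tau_\lambda)$. Therefore, on $C$,

$$|\nabla\theta|\le\frac1{9\tau},\qquad\|D^2\theta\|\le\frac{102}{10^4}\cdot\frac{50}{9\tau^2}\le\frac1{16\tau^2}. \tag{4.5}$$

From now on $\tau$ and $\theta$ without arguments denote the values at the point $(s,\xi)$ of (4.4). Put $p=\nabla\theta(s,\xi)$ and $q=p\cdot\xi/s$, so that $|q|\le\gamma/9$.

Suppose that $W_s(\xi+e)\neq0$. On the segment from $(s,\xi)$ to $(s,\xi+e)$, the function $\tau(\cdot,\cdot)$ is at least $\tau-1/100$, which exceeds both $4/5$ and $\tau/\sqrt2$. The segment lies in $C$, so Taylor's formula and (4.5) give

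$$\theta(s,\xi+e)\le\theta+p\cdot e+\gamma^2/16.$$

Consequently

$$\exp(\theta)\,\varphi(s,\xi+e)\ge\big(1-p\cdot e-\gamma^2/16\big)\,W_s(\xi+e).$$

This also holds when $W_s(\xi+e)=0$. Summing over $e$ and using Lemma 3.2, we obtain

$$\frac{\exp(\theta)}2\sum_e\varphi(s,\xi+e)\ge\Big(1+q-\frac{\gamma^2}{16}\Big)W_{s+1}(\xi)+\Big(1-q-\frac{\gamma^2}{16}\Big)W_{s-1}(\xi). \tag{4.6}$$

*Estimates in time.* Differentiate the identity $\theta(\nu s,\nu\xi)=\int_0^\nu s\,\tau_\lambda^{-1}d\lambda$ at $\nu=1$. This gives the transport equation $s\,\partial_s\theta+\xi\cdot p=s\gamma$, that is, $\partial_s\theta=\gamma-q$.

For fixed $\xi$ and $\lambda$, the integrand of $\theta(\sigma,\xi)$ has the form $\sigma/(K-\lambda\sigma/10)$. By (4.3) its denominator is positive for $0\le\sigma\le s+1$, so it is convex in $\sigma$ on that interval. Hence

$$\theta(s\pm1,\xi)\ge\theta\pm(\gamma-q). \tag{4.7}$$

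*Estimates of the coefficients.* By (4.1) and $\rho\ge\tau$, we have $1+\delta/4\le\exp(\gamma^2/400)$. In both cases of (4.2),

$$\frac2{\omega(s+1,\xi)}\le1+\frac1{\tau-1/10}=(1+\gamma)\Big(1+\frac{1/10}{(\tau-1/10)(\tau+1)}\Big)\le(1+\gamma)\Big(1+\frac{\gamma^2}{10}\Big).$$

Moreover, $\log(1+\gamma)\le\gamma-\gamma^2/(2+2\gamma)\le\gamma-9\gamma^2/38$. Since $\frac9{38}-\frac1{10}-\frac1{400}>\frac18$, it follows that

$$a(s+1,\xi)\le2\exp(\gamma-\gamma^2/8). \tag{4.8}$$

The term with $b$ in (4.4) occurs only for $s\ge2$. Put $\gamma'=1/(\tau+1/10)<1$. Then $\gamma'\ge\gamma-\gamma^2/10$ and $\gamma'\ge9\gamma/10$. Using $1-\gamma'\le\exp(-\gamma'-\gamma'^2/2)$, we find

$$b(s-1,\xi)=2(1+\delta/4)(1-\gamma')\le2\exp(-\gamma-\gamma^2/8). \tag{4.9}$$

*Conclusion.* By (4.7)–(4.9), the left side of (4.4), multiplied by $\exp(\theta)/2$, is at most

$$\exp(q-\gamma^2/8)\,W_{s+1}(\xi)+\exp(-q-\gamma^2/8)\,W_{s-1}(\xi).$$

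The numbers $w=\pm q-\gamma^2/8$ satisfy $|w|\le\gamma/9+10\gamma/72=\gamma/4<1$. Therefore

$$\exp(w)\le1+w+w^2\le1\pm q-\gamma^2/16 .$$

Since $W_{s\pm1}\ge0$, comparison with (4.6) proves (4.4). ∎

We can now state the monotone convergence theorem.

**Theorem 4.2:** Assume (a)–(c), and let $\rho$ be a profile. Start the Newton-SOR process from $y_0$ at any sweep of the schedule of $\rho$. Let the $m_k$ be arbitrary, except that each new cycle begins with a new linearization. Then no relaxation increases any component, $Fy\ge0$ at the end of every cycle, and $y_k\downarrow y^*$.

**Proof:** By Theorem 4.1 and Lemma 2.2, $u\ge0$ up to the end of the first cycle. In the last sweep of the cycle $\omega=1$. Each linear residual is then set to zero and can afterwards only increase. By convexity, $Fy\ge\ell_k(y)\ge0$ at the end of the cycle. Thus $y\ge y^*$, and (c) holds again.

By induction the iterates decrease to a limit, so the decrements tend to zero. At the start of a cycle, (2.3) shows that the first decrement at $x$ is at least $(Fy)(x)/a\ge(Fy)(x)/5$. Hence $F$ vanishes at the limit. ∎

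The condition on the $m_k$ admits, for example, one sweep per Newton step or one cycle per Newton step. The lower sequence of [11, (5.6)] also remains monotone.

**Corollary 4.1:** In the setting of Theorem 4.2, let $Fv_0\le0$. Obtain $v_{k+1}$ from $v_k$ by applying the sweeps of step $k$ to

$$\tilde\ell_k(v)=Fv_k+F'(y_k)(v-v_k).$$

Then $v_k\uparrow y^*$, and $Fv\le0$ at the end of every cycle. In each cycle the increments satisfy (2.3), with $r$ formed from the value of $-Fv$ at the start.

**Proof:** Suppose that $v_0\le\dots\le v_k\le y^*$, and that $Fv\le0$ at the start of the current cycle. Since $g_x'$ is nondecreasing and $y_j\ge y^*$, we have $Fv_{j+1}\le\tilde\ell_j(v_{j+1})$ for $j<k$.

Imagine that $\tilde\ell_k$ is kept until the end of the cycle. The increments then satisfy (2.4) with $L'\le L$, and hence (2.3). As in Theorem 4.2, the final vector $\hat v$ satisfies $\tilde\ell_k(\hat v)\le0$. On the other hand, $\tilde\ell_k(y^*)\ge Fy^*=0$. Because $F'(y_k)^{-1}\ge0$, we obtain $v_k\le v_{k+1}\le\hat v\le y^*$.

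If step $k$ ends the cycle, then also $Fv_{k+1}\le\tilde\ell_k(v_{k+1})\le0$. This completes the induction. The limit is identified as in Theorem 4.2. ∎

Convexity is not needed for the nonlinear SOR process. In that process $y(x)$ is replaced by $y(x)-\omega(y(x)-\hat y)$, where $\hat y$ solves the equation at $x$ with the other components fixed.

**Corollary 4.2:** Assume (a) and $Fy_0\ge0$. Let each $g_x$ be nondecreasing, with Lipschitz constant at most $4+\delta-A_{xx}$. Then the nonlinear SOR process with the schedule of a profile satisfies (2.3) and the conclusions of Theorem 4.2.

**Proof:** The residual $(Fy)(x)$ equals $J_1u/\omega$ before a relaxation and $-(\omega-1)J_2u/\omega$ after it. Here $J_1,J_2\in[A_{xx},4+\delta]$ are difference quotients. Thus (2.4) holds with equality for some $L'\le L$. Lemma 2.1(ii) gives (2.3), and the proof of Theorem 4.2 applies with $Fy$ in place of the linear residual. ∎

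## 5. Rate of Convergence

Let $\rho$ be a profile, and let $0<\mu\le1$ be a constant for which the Hardy inequality

$$\langle w,Aw\rangle\ge2\mu\sum_{x\in\Omega}\frac{w(x)^2}{(1+\rho(x))^2},\qquad w\in\mathbb R^\Omega, \tag{5.1}$$

holds. Put $V=\operatorname{diag}\big(\mu(1+\rho)^{-2}\big)$. Then $A-V$ is a symmetric M-matrix whose eigenvalues are at least $\mu(1+T)^{-2}$. Hence $\psi=(A-V)^{-1}\mathbf 1$ satisfies

$$\psi>0,\qquad A\psi=\mathbf 1+V\psi,\qquad\|\psi\|_1\le N(1+T)^2/\mu. \tag{5.2}$$

The next lemma shows that one cycle removes a fixed fraction of any residual, when residuals are weighted by $\psi$.

**Lemma 5.1:** Assume (a), (5.1), and $A_{xx}\le4+\delta$ for all $x$. Let $u$ be the column of $L^{-1}$ that belongs to the first event at $z\in\Omega$, and write $u_t=u(t,\cdot)$. Then

$$D:=\sum_{t=1}^T\langle A\psi,u_t\rangle\ge\frac\mu{200}\,\psi(z).$$

**Proof:** By Theorem 4.1, $u\ge0$. Write $R=\rho(z)$. If $R<4$, the first event at $z$ has $u=1/a\ge1/5$, and by (5.2) it alone contributes at least $\mu\psi(z)/125$.

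Now let $R\ge4$, and put

$$n=\lfloor R\rfloor\le T,\qquad S_t=\langle\psi,u_t\rangle,\qquad S=\sum_{t=1}^nS_t .$$

If $t\le n$ and $u(t,x)\ne0$, then $|x-z|\le R$. At such events $|\rho(x)-R|\le R/100$ and $\tau\ge0.89R$. Therefore

$$a\le2(1+2/R),\qquad b\ge2(1-2/R),\qquad(1+\rho(x))^2\le2R^2. \tag{5.3}$$

The last inequality and (5.2) give $D\ge\mu S/(2R^2)$. It is thus enough to prove that $S\ge R^2\psi(z)/100$ or that $D\ge\psi(z)/4$.

Let $B=A_0+\delta I$, and let $\mathbf 1_z$ be the unit vector at $z$. By (2.2), $u$ is the sequence of decrements for a linear system with matrix $B$ and initial residual $\mathbf 1_z$. The residual after half-sweep $t$ is $r_t=\mathbf 1_z-B(u_1+\dots+u_t)$. For $1\le t<n$ it equals $(au)(t+1,\cdot)$ on one color and $-(bu)(t,\cdot)$ on the other. Hence, by (5.3),

$$\langle\psi,r_t\rangle\le2(S_{t+1}-S_t)+\frac4R(S_{t+1}+S_t). \tag{5.4}$$

Suppose first that $\langle\psi,r_t\rangle\ge\psi(z)/2$ for all $1\le t<n$. Summing (5.4) over $t<j$ gives

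$$(j-1)\psi(z)/2\le2S_j+8S/R,\qquad 1\le j\le n.$$

Summing over $j$ gives $n(n-1)\psi(z)/4\le10S$. Since $n\ge4$, we have $n(n-1)\ge\frac{12}{25}(n+1)^2\ge\frac{12}{25}R^2$. Thus $S\ge R^2\psi(z)/100$.

Suppose next that $\langle\psi,r_t\rangle<\psi(z)/2$ for some $t<n$. From $A\psi\ge0$ and (a), the sum of $\psi$ over the neighbors of $x$ is at most $5\psi(x)$. Consequently $B\psi\le A\psi+7\delta\psi$, and

$$\psi(z)/2<\sum_{j\le t}\langle B\psi,u_j\rangle\le D+7\delta S.$$

Either $D\ge\psi(z)/4$, or $S\ge\psi(z)/(28\delta)\ge R^2\psi(z)$ by (4.1). ∎

**Theorem 5.1:** Assume (5.1), and start the process of Theorem 4.2 or Corollary 4.2 at the beginning of a cycle. Then the vector $y^{(j)}$ obtained after $j$ cycles satisfies

$$\|y^{(j)}-y^*\|_1\le\frac{5N(1+T)^2}{\mu}\Big(1-\frac\mu{200}\Big)^j\,\|y_0-y^*\|_\infty .$$

The same estimate holds for the lower sequence of Corollary 4.1, with $v_0$ in place of $y_0$.

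**Proof:** Put $M_j=\langle\psi,Fy^{(j)}\rangle$. Since $G$ is isotone, (2.3) and Lemma 5.1 give

$$M_j-M_{j+1}\ge\langle A\psi,\,y^{(j)}-y^{(j+1)}\rangle\ge\frac\mu{200}M_j .$$

Also $0\le y^{(j)}-y^*$ and $A(y^{(j)}-y^*)\le Fy^{(j)}$. Together with $A\psi\ge\mathbf 1$, this yields $\|y^{(j)}-y^*\|_1\le M_j$. Finally, $0\le Fy_0\le(4+\delta)(y_0-y^*)$, so $M_0\le5\|\psi\|_1\|y_0-y^*\|_\infty$. The estimate now follows from (5.2). For the lower sequence, reverse the signs. ∎

## 6. Application to Mildly Nonlinear Boundary Value Problems

Consider the Dirichlet problem for

$$\operatorname{div}(\kappa\nabla y)=f(\cdot,y), \tag{6.1}$$

where $\kappa>0$ is $C^2$ on a closed square $Q$. Let $f$ be continuously differentiable, nondecreasing and convex in its last argument. The case $\kappa\equiv1$ contains problem (6.2) of [11], under the hypotheses used there for Newton-Gauss-Seidel methods.

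Let $\Omega\subset\mathbb Z^2$ be such that $hx\in Q$ for all points of $\Omega$ and their neighbors. The difference equations are

$$(Fy)(x)=\sum_e\kappa(hx+he/2)\,[y(x)-y(x+e)]+h^2f(hx,y(x))=0,\qquad x\in\Omega, \tag{6.2}$$

with prescribed values outside $\Omega$. We say that $\Omega$ *has no holes* if $\mathbb Z^2\setminus\Omega$ is connected by lattice edges. Let $d$ denote the Euclidean distance to $\mathbb Z^2\setminus\Omega$.

We use two published results.

*Regularized distance* (Stein [15, Chapter VI, Theorem 2]). There is a $C^\infty$ function $\tilde d$ on $\{d>0\}$ such that $c_1d\le\tilde d\le c_2d$, $|\nabla\tilde d|\le c_2$ and $\|D^2\tilde d\|\le c_2/d$. The constants $c_1,c_2>0$ are absolute.

*Hardy's inequality* (Ancona [1]). If $\mathcal D$ is a bounded simply connected plane domain and $w\in H_0^1(\mathcal D)$, then

$$\int_{\mathcal D} \frac{w^2}{\operatorname{dist}(\cdot,\partial \mathcal D)^2}\le16\int_{\mathcal D}|\nabla w|^2.$$

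**Lemma 6.1:** If $\Omega$ has no holes, then $\langle w,A_0w\rangle\ge48^{-2}\sum_{x\in\Omega}w(x)^2/d(x)^2$ for all $w\in\mathbb R^\Omega$.

**Proof:** Let $E$ be the union of the closed lattice edges with both ends outside $\Omega$. It is closed, connected and unbounded, and it contains $\mathbb Z^2\setminus\Omega$. The components of $\mathbb R^2\setminus E$ are bounded and simply connected.

Extend $w$ by zero, and let $\tilde w$ be its piecewise bilinear interpolant. Then $\tilde w=0$ on $E$ and $\int|\nabla\tilde w|^2\le\langle w,A_0w\rangle$. For $x\in\Omega$, the distance to $E$ on the cell $x+[0,1]^2$ is at most $d(x)+\sqrt2\le3d(x)$. The integral of $\tilde w^2$ over this cell is at least $w(x)^2/16$. Now apply Hardy's inequality to each component and add. ∎

**Theorem 6.1:** For each $K>0$ there are constants $C,h_0>0$, depending only on $Q$, $\kappa$ and $K$, with the following property. Let $h\le h_0$, and let $\Omega$ have no holes. Then there is a periodic red-black schedule, independent of $f$ and of the boundary values, such that whenever

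$$Fv_0\le0\le Fy_0,\qquad \frac{\partial f}{\partial y}(hx,y_0(x))\le K\quad(x\in\Omega),$$

the processes of Theorem 4.2 and Corollary 4.1 satisfy $v_k\uparrow y^*$ and $y_k\downarrow y^*$. For $0<\eta<1$, the maximum norm of the difference between the upper and lower iterates is at most $\eta\|y_0-v_0\|_\infty$ after

$$C\,h^{-1}\log\frac1{h\eta}$$

sweeps.

**Proof:** Relaxation is invariant under positive diagonal scaling of the equations and unknowns. Introduce the unknowns $w(x)=\kappa(hx)^{1/2}y(x)$, and divide the equation at $x$ by $\kappa(hx)^{1/2}$. The linear part remains symmetric and positive definite. By Taylor's formula, its diagonal entries are $4+O(h^2)$ and its entries for adjacent points are $-1+O(h^2)$.

Multiply all equations by a suitable number $1+C_1h^2\ge1$. Then (a)–(c) hold for small $h$, with $\delta=C_2h^2$. By Lemma 6.1, the resulting matrix satisfies

$$\langle w,Aw\rangle\ge48^{-2}\,\frac{\min\kappa}{\max\kappa}\,\sum_{x\in\Omega}\frac{w(x)^2}{d(x)^2}.$$

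Take $\rho=\varepsilon\tilde d$, extended by zero. Since $d=O(h^{-1})$ on $\Omega$, this is a profile for some $\varepsilon>0$ independent of $h$ and $\Omega$. Since $\rho\ge\varepsilon c_1d$, inequality (5.1) holds with $\mu$ independent of $h$ and $\Omega$. Finally, $T=O(h^{-1})$ and $N=O(h^{-2})$. Theorem 4.2 and Corollary 4.1 give the monotonicity. Theorem 5.1, applied from the first complete cycle, shows that $O(\log(1/(h\eta)))$ cycles suffice. ∎

For example, in the problem $\Delta y=\exp(y)$ with boundary values at most $M$, one may take $y_0\equiv M$ and $K=\exp(M)$. At a fixed distance from the boundary, the factors at the beginning of each cycle are $2-O(h)$. The absence of holes was used only for the rate; monotonicity holds on every finite grid.

## 7. Lower Bounds

We conclude with the linear model problem $F=A_0$, $y^*=0$, on $\{1,\dots,n-1\}^m$. Here $m=2$ or $3$, and $h=1/n$ with $n\ge4$. For $m=3$, $A_0$ is the seven-point matrix, with diagonal entries 6.

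First, the power of $h$ in Theorem 6.1 cannot be improved in the red-black order, even without monotonicity. Take $y_0=\mathbf 1$. Its residual is nonnegative and vanishes except next to the boundary. After $t$ half-sweeps, only points within $t$ lattice steps of the boundary can have changed. Whatever the factors, at least $\lfloor n/2\rfloor$ half-sweeps are therefore needed to reduce the maximum error at all.

We now allow the order of the points to change arbitrarily from sweep to sweep.

**Definition 7.1:** A schedule is *monotone* for the model problem if $y_k\downarrow0$ whenever the process is started, at any of its sweeps, from a vector with $A_0y_0\ge0$. Here $y_k$ denotes the vector after $k$ sweeps.

If all sweeps are alike, this is just the conclusion of [11, Theorem 5.1]. By Theorem 4.2, the schedule of every profile is monotone.

**Theorem 7.1:** Consider a monotone schedule, and suppose that either

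(i) $m=2$ and the factor is constant within each sweep, or

(ii) $m=3$, with arbitrary factors.

Then all factors are at most $8/5$. Moreover, there is a $y_0>0$ with $A_0y_0\ge0$ such that $\|y_k\|_2>\frac12\|y_0\|_2$ for all $k\le n^2/80$.

**Proof:** Let $\omega$ be the factor used at $z$ in some sweep, and start at that sweep from $A_0^{-1}\mathbf 1_z$. No point moves before $z$ is relaxed. The value at $z$ then decreases by $\omega/(2m)$, and it must remain nonnegative. Hence

$$\omega\le2m\,(A_0^{-1})_{zz}.$$

The right side is the expected number of visits to $z$ of a simple random walk that starts at $z$ and is stopped on leaving the grid.

In case (ii), this is at most the expected number of visits for the walk on all of $\mathbb Z^3$. That number is Watson's integral $1.5163\ldots<8/5$; see [16].

In case (i), let $z$ be a corner. The walk leaves the grid at the first step with probability $1/2$. Otherwise it leaves at the second step with probability at least $1/4$. The probability of a return is thus at most $3/8$, and the expected number of visits is at most $8/5$. This bounds the common factor of the sweep.

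A relaxation with decrement $u$ therefore lowers $\langle y,A_0y\rangle$ by

$$2m\,(2/\omega-1)\,u^2\ge m\,u^2/2 .$$

Take $y_0(x)=\prod_i\sin(\pi x_i/n)$. This is a positive eigenvector of $A_0$ with eigenvalue at most $m\pi^2/n^2$. The sum of the squares of all decrements is then at most $2\pi^2n^{-2}\|y_0\|_2^2$. Each point is relaxed $k$ times in $k$ sweeps, so the Cauchy-Schwarz inequality gives

$$\|y_0-y_k\|_2^2\le2\pi^2kn^{-2}\,\|y_0\|_2^2 .$$

For $k\le n^2/80$ the right side is less than $\frac14\|y_0\|_2^2$. ∎
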